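# The Cost of Learning Conversion Rates for Chunked Reward Ads: Exact Minimax Regret in Large Markets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A chunked reward ad pays $r_i$ if it collects $n_i$ conversions before traffic runs out, and pays nothing otherwise. We determine how much a publisher loses by not knowing the conversion rates. Let $B=\sum_i r_i/n_i$, and let $V$ be the number of impressions times a known cap on the value of an impression. Consider large oversubscribed markets with small conversion rates, no dominant contract, and $V/B$ bounded away from zero. There the minimax regret is asymptotic to an explicit function of $V$ and $B$, and an index policy attains it. When also $V/B\to\infty$, the regret is $(3+o(1))(BV^2/4e)^{1/3}$. Without the large market assumptions, an index policy has regret $O(B^{1/3}V^{2/3})+2\max_i r_i$. Finally, suppose that each ad, run alone, reaches its goal with probability at least $1/2$. Then, for every vector of goals, the best competitive ratio achievable without the rates is $\Theta\big(\sqrt{1+\sum_i 1/n_i}\big)$.

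**Categories and Subject Descriptors**

F.2.2 [**Theory of Computation**]: Analysis of Algorithms and Problem Complexity

**General Terms**

Algorithms, Theory

**Keywords**

Chunked Rewards, Ad Selection, Multi-Armed Bandits, Minimax Regret

## 1. INTRODUCTION

How much revenue must a publisher give up to find out which of its all-or-nothing contracts are worth running? Grabchak, Bhamidipati, Bhatt and Garg [8] introduced such contracts as a model of Groupon style advertising. The publisher shows one ad to each visitor, and an advertiser pays only when its ad has collected an agreed number of conversions. The policies of [8] take the conversion rates as input. A new campaign comes with no such input, and the first open direction listed in [8] is to learn the rates while serving the ads.

Chunking changes the economics of learning. Under pay-per-conversion pricing, testing an ad that is almost the best costs almost nothing, because its conversions are still paid for. Under chunked pricing, every conversion of an abandoned campaign is given away. The natural unit of cost is therefore the value of one conversion from each ad, $B=\sum_i r_i/n_i$.

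Our contributions are the following.

1. We find the minimax regret, including its leading constant, for large markets with a fixed horizon (Theorem 1). The assumptions are that conversion rates are small, contracts far outnumber what the traffic can fill, no single reward is comparable to the regret, and the value $V$ of the traffic is at least a constant multiple of $B$. When $V/B$ is large, the answer is
$$3\left(\frac{BV^2}{4e}\right)^{1/3}\approx 1.354\,B^{1/3}V^{2/3}.$$

2. We give index policies with non-asymptotic guarantees for arbitrary rewards, goals, rates and random horizons (Theorems 4 and 5). They take $O(\log k)$ operations per impression when there are $k$ ads.

3. With known rates, [8] obtains a 3-approximation when each ad alone would reach its goal with probability at least $1/2$. Under the same assumption and with unknown rates, we show that the best possible factor is $\Theta(\sqrt{1+\sum_i1/n_i})$, for every vector of goals (Theorems 6 and 7). A constant factor thus survives exactly when $\sum_i1/n_i$ is bounded.

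Section 2 defines the problem and states the main theorem, and Section 3 reviews earlier work. The policies are analyzed in Section 4 and the lower bounds are proved in Section 5. Section 6 covers running time and numerical values, and Section 7 concludes.

## 2. FORMAL SETUP

There are $k$ arms. Each pull of arm $i$ succeeds independently with probability $p_i\in(0,1]$. At its $n_i$th success the arm is *finished*: it pays $r_i>0$ and is withdrawn. The number $W_i$ of pulls this takes has mean $\mu_i=n_i/p_i$ and variance at most $\mu_i^2/n_i$. At most $T\ge1$ pulls are available, where $T$ may be random but is independent of the outcomes. A policy may switch arms freely, randomize, or stay idle. Its total reward is $R$. We write

$$b_i=\frac{r_i}{n_i},\qquad d_i=b_ip_i,\qquad B=\sum_i b_i,\qquad r^*=\max_i r_i,\qquad n_*=\min_i n_i .$$

Thus $b_i$ is the price of a conversion and $d_i=r_i/\mu_i$ is the value of an impression.

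A policy is *blind* if it does not know $\mathbf p$. Let $\mathrm{OPT}$ be the largest expected reward of a policy that is told $\mathbf p$ and the realized $T$. For fixed $T$, this is the optimum studied in [8]. The *regret* of a policy is $\mathrm{OPT}-\mathrm ER$.

Fix $T$, and let $N_i$ and $S_i$ be the total numbers of pulls and successes of arm $i$. Wald's identity gives $\mathrm ES_i=p_i\mathrm EN_i$. Taking $y_i=\mathrm ES_i/n_i$ shows that every policy has

$$\mathrm ER\le L(T):=\max\Big\{\sum_i y_ir_i:\ \sum_i y_i\mu_i\le T,\ 0\le y_i\le1\Big\}.\tag{1}$$

Hence $\mathrm{OPT}\le \mathrm EL(T)$ for random $T$.

A *market* consists of $\mathbf r$, $\mathbf n$, a fixed $T$, and a number $V>0$, all known to the policy. A rate vector is *admissible* if $d_i\le V/T$ for all $i$. Then $\mathrm{OPT}\le V$, and every rate is at most $\bar p=V/(T\min_i b_i)$. The minimax regret of the market is

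$$\mathrm{Reg}=\inf_{\text{blind policies}}\ \sup_{\text{admissible }\mathbf p}\ (\mathrm{OPT}-\mathrm ER).$$

For $\Delta>0$ define

$$\kappa(\Delta)=\Delta-\ln(1+\Delta),\qquad \alpha(\Delta)=\frac{\Delta}{1+\Delta}\,e^{-\kappa(\Delta)/\Delta^2},$$

and let

$$\Phi(V,B)=\min_{\Delta>0}\Big\{\alpha(\Delta)V+\frac{B}{\Delta^2}\Big\}.$$

THEOREM 1. *Consider a sequence of markets in which $V/B$ is bounded away from zero and*

$$\bar p\to0,\qquad \frac{V}{n_*B}\to0,\qquad \frac{r^*}{B^{1/3}V^{2/3}}\to0.\tag{2}$$

*Then $\mathrm{Reg}=(1+o(1))\,\Phi(V,B)$, and this is attained by a randomized index policy. If in addition $V/B\to\infty$, then*

$$\mathrm{Reg}=(3+o(1))\left(\frac{BV^2}{4e}\right)^{1/3}.$$

The rewards and goals may differ from arm to arm. When the goals are equal, $n_*B=\sum_i r_i$, so the middle condition says that the traffic can fill only a small share of the contracts. For example, Eq. (2) holds with $r_i=n_i=k$, $V=k^{3/2}$ and $T=k^2$.

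We record some facts about these functions. First,

$$\frac{\kappa}{\Delta^2}=\int_0^1\frac{y\,dy}{1+\Delta y}\in\Big[\frac1{2(1+\Delta)},\frac12\Big].\tag{3}$$

Differentiation gives $\alpha'=2\alpha\kappa/\Delta^3$. The product $\alpha\kappa$ increases from $0$ to $\infty$, so the minimizer in $\Phi$ is the unique solution of

$$\alpha(\Delta)\kappa(\Delta)V=B.\tag{4}$$

Under the hypotheses of Theorem 1, this $\Delta$ is bounded. Writing $\asymp$ for equality up to constant factors along the sequence, we get

$$\Delta^3\asymp \frac BV,\qquad \Phi\asymp\Delta V\asymp\frac B{\Delta^2},\qquad n_*\Delta^3\to\infty,\qquad r^*=o(\Phi).\tag{5}$$

If $V/B\to\infty$, then $\alpha\sim\Delta/\sqrt e$ and $\kappa\sim\Delta^2/2$. So $\Delta^3\sim2\sqrt e\,B/V$ and $\Phi=B/\kappa+B/\Delta^2\sim3B/\Delta^2$. The second formula of Theorem 1 therefore follows from the first.

## 3. RELATED WORK AND BACKGROUND

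With known rates, the problem is a preemptive relative of the stochastic knapsack problem of Dean, Goemans and Vondrák [6]. For a fixed horizon it belongs to the Markovian bandit models of [9, 10], which admit constant factor approximations. Those algorithms need the transition probabilities or a prior on them. We know of no earlier worst case guarantee for chunked rewards with unknown rates.

In the ordinary multi-armed bandit problem, the minimax regret has order $\sqrt{kT}$ [2]. Unknown click rates with advertiser budgets are treated in [12], and general resource constraints in [3]. In these models reward accrues at each success, so an abandoned arm keeps what it has earned.

The closest work is on scheduling with stochastic progress bars. Benomar, Cosson, Lindermayr and Schlöter [4] consider jobs of unknown length that each emit up to $n$ random progress signals. For total completion time, they place the optimal competitive ratio between $1+n^{-1/3}/36$ and $1+(12/n)^{1/3}$ when $n\ge12$, using an explore-then-commit rule. The same order is obtained for uniform signals in [5], and learning across job types is studied in [11]. The cube root in Theorem 1 comes from the same tension between testing and committing. In those problems every job must be finished, so no work is discarded and the ratio does not grow with the number of jobs. Here most arms are abandoned, and the work discarded on them is the main quantity to control.

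Several of our tools are classical. Our index starts from the boundary of Wald's sequential probability ratio test [13]. Such tests, paired with two-point least favorable priors, also solve the minimax problem of choosing between two treatments with costly samples [1]. Lemma 2(a) uses Lundberg's supermartingale bound for ruin probabilities. Following the running minimum of an index is the idea behind Weber's proof of the Gittins index theorem [14]. Our regret lower bound uses the change of measure argument in the form given in [7]. The fractional relaxation in Eq. (1), and mixing a greedy policy with a single-arm policy, both appear in [8].

## 4. BLIND POLICIES FOR CHUNKED REWARDS

### 4.1 Index Policies

Take parameters $\Delta>0$, $A\ge1$ and $\bar p\in(0,1]$, where $\bar p$ is an upper bound on the rates. The choice $\bar p=1$ is always allowed. Put

$$c=\frac{\ln(1+\Delta)}{\Delta},\qquad g=1-c=\frac\kappa\Delta,\qquad u=\frac g{\Delta^2},\qquad M=\Big\lceil\frac{4A}{g^2}\Big\rceil .$$

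By Eq. (3), $\Delta/(2+2\Delta)\le g\le\Delta/2$. The *schedule* with parameters $(\Delta,A,\bar p)$ is

$$f(s)=\begin{cases}\ell(s):=\bar p+u+c(s-1)&\text{if }1\le s<M,\\[2pt] s\big(1-\tfrac g2(M/s)^{1/4}\big)&\text{if }s\ge M.\end{cases}$$

Write $\delta=g/2<1/2$. Then $\delta(1+u)=\delta+g^2/(2\Delta^2)\le5/8$, while $\delta^2(M-1)\ge3A/4$. Hence $1+u\le\delta(M-1)$, which gives

$$\ell(s)\le(1-\delta)s\quad\text{for all }s\ge M-1.\tag{6}$$

It follows that $f$ is increasing and that $\ell(s)\le f(s)\le\max(s,M)$ for all $s$.

An *index policy* first gives each arm a schedule $f_i$ or discards it. These choices may be random, independently across arms. An unfinished arm with $s$ successes in $t$ pulls has index

$$\frac{b_i\min\{f_i(s+1),\,n_i\}}{t+1}.\tag{7}$$

The policy always pulls an arm of largest index among those that are neither finished nor discarded.

The index is an estimate of $d_i$. The first branch of $f$ is the rejection boundary of a sequential test between Poisson rates in the ratio $1:(1+\Delta)$. The second branch slowly removes the discount on observed successes. It makes the index of an advanced campaign drift upward, so that such a campaign is rarely abandoned.

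### 4.2 Behavior of a Single Arm

Fix a schedule, and consider an infinite sequence of pulls of one arm with rate $p\le\bar p$. Let $S(t)$ count the successes in the first $t$ pulls. Let $X_s$ be the time of the $s$th success, and put $Y_s=pX_s$. Call $s$ a *record* if $f(s)/Y_s\le f(s')/Y_{s'}$ for all $s'<s$. Define

$$\rho=\inf_s\frac{f(s)}{Y_s},\qquad J=\sup\{s:s\text{ is a record}\},\qquad Z=\max(J,M),$$

and let $\sigma_x$ be the first $s$ with $f(s)<xY_s$, or $\infty$ if there is none.

LEMMA 2. *There are finite numbers $C_A$ and $\omega(A)$, depending only on $A$, with $\omega(A)\to0$ as $A\to\infty$, such that the following hold.*

*(a) $(1-x)P(\rho\le x)\le\alpha(\Delta)$ for all $x\in(0,1)$. Also, $g\le\alpha(\Delta)$.*

*(b) $\mathrm EZ\le C_A/g^2$.*

*(c) If $1-g/4\le x<1$, then*
$$\mathrm Ef(\min(\sigma_x,J))\le\frac{\bar p+u}{x-c}+\frac{\omega(A)}{g^2}.$$

PROOF. (a) Define

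$$x(\psi)=\int_0^ce^{-\psi y}dy,\qquad \varphi(\psi)=(1-x(\psi))e^{-u\psi}\qquad(\psi\ge0).$$

The function $x(\psi)$ is convex and decreases from $c$ to $0$, so $\ln\varphi$ is concave. Since $e^{-c\Delta}=1/(1+\Delta)$, we have

$$x(\Delta)=\frac1{1+\Delta},\qquad x'(\Delta)=-\frac{g}{\Delta(1+\Delta)}.$$

Thus $(\ln\varphi)'(\Delta)=g/\Delta^2-u=0$, and $\max\varphi=\varphi(\Delta)=\alpha(\Delta)$. In particular $g=\varphi(0)\le\alpha(\Delta)$, which settles the case $x\ge c$.

Now let $x=x(\psi)$ with $\psi>0$, so that $\psi x=1-e^{-c\psi}$. The process $\exp\{\psi(xpt-cS(t))\}$ is a supermartingale, because

$$e^{\psi xp}\big(1-p(1-e^{-c\psi})\big)\le1 .$$

If $\rho<x$, then $xY_s>\ell(s)$ for some $s$. At $t=X_s-1$ this gives $xpt-cS(t)>u$. By the maximal inequality, $P(\rho<x)\le e^{-u\psi}$, so $(1-x)P(\rho<x)\le\alpha(\Delta)$. Taking limits from the right in $x$ proves (a).

(b) The increments of $Y$ are i.i.d., and for $|z|\le1/2$,

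$$\mathrm Ee^{zY_1}=\frac p{e^{-zp}-1+p}\le\frac1{1-z}\le e^{z+z^2}.$$

Apply the maximal inequality to the supermartingales $\exp\{z(Y_s-s)-z^2s\}$ with $z=\pm\varepsilon/2$. For $0<\varepsilon\le1$ this gives

$$P(\exists s\ge m:\ |Y_s-s|\ge\varepsilon s)\le2e^{-m\varepsilon^2/4}.\tag{8}$$

For $j\ge0$, let $m=2^jM$ and $\varepsilon_j=\delta2^{-j/4}$. If some $s\ge2m$ is a record, then

$$\frac{Y_s/s}{Y_m/m}\ge\frac{f(s)/s}{f(m)/m}\ge\frac{1-2^{-1/4}\varepsilon_j}{1-\varepsilon_j}>1+0.15\,\varepsilon_j .$$

This is impossible if both $Y_s/s$ and $Y_m/m$ are within $\varepsilon_j/20$ of $1$. So Eq. (8) gives $P(J\ge2^{j+1}M)\le2\exp(-A2^{j/2}/1600)$. Since $M\le5A/g^2$, summing over dyadic ranges yields

$$\mathrm E\big[Z1_{[Z\ge2M]}\big]\le\frac{\omega_1(A)}{g^2},\qquad\omega_1(A):=40A\sum_{j\ge0}2^je^{-A2^{j/2}/1600}.\tag{9}$$

The series converges, and $\omega_1(A)\to0$ as $A\to\infty$. Part (b) follows with $C_A=10A+\omega_1(A)$.

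(c) Let $\nu$ be the first $t\ge0$ with $xp(t+1)>\bar p+u+cS(t)$. This is a stopping time, and $xpt\le\bar p+u+cS(t)$ for all $t\le\nu$. Wald's identity at $\min(\nu,t)$, followed by monotone convergence, gives $(x-c)\mathrm ES(\nu)\le\bar p+u$.

If $\sigma_x<M$, then $xY_s\le\ell(s)$ for all $s<\sigma_x$, and so $S(\nu)\ge\sigma_x-1$. Therefore

$$\mathrm E\big[f(\sigma_x)1_{[\sigma_x<M]}\big]\le\bar p+u+c\,\mathrm ES(\nu)\le\frac{\bar p+u}{x-c}.$$

If $\sigma_x\ge M$, then Eq. (6) and $x\ge1-\delta/2$ give $Y_{M-1}\le(1-\delta/2)(M-1)$. By Eq. (8), this has probability at most $2e^{-A/32}$. On this event we use $f(J)\le Z\le2M+Z1_{[Z\ge2M]}$ and Eq. (9). Part (c) follows with $\omega(A)=\omega_1(A)+20Ae^{-A/32}$. □

### 4.3 Accounting for Unfinished Arms

Fix $T$ and an index policy. Draw each arm's schedule and infinite outcome sequence in advance, and call these the *data* of the arm. A subscript $i$ marks the quantities of Section 4.2 for arm $i$.

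For $t\le W_i$, let $I_i(t)$ be the index of arm $i$ just before its $t$th pull, and let $G_i=\min_{t\le W_i}I_i(t)$. For a discarded arm, set $I_i\equiv0$. For any other arm, Eq. (7) gives

$$tI_i(t)\le r_i,\qquad \frac{G_i}{d_i}=\min_{s\le n_i}\frac{\min\{f_i(s),n_i\}}{Y_{i,s}}\ge\min\Big\{\rho_i,\frac{\mu_i}{W_i}\Big\}.\tag{10}$$

If $n_i\ge M_i$, the truncation at $n_i$ has no effect, and $G_i\ge d_i\rho_i$.

For $z>0$, let $\tau_i(z)$ be the largest $t\in\{0,\dots,W_i\}$ such that $I_i(1),\dots,I_i(t)\ge z$. Put $Q(z)=\sum_i\tau_i(z)$. As long as some index is at least $z$, the policy pulls such an arm. If it is run without a deadline, its first $Q(z)$ pulls therefore give each arm exactly $\tau_i(z)$ pulls. Define

$$\theta=\inf\Big\{z>0:Q(z)+\frac{r^*}z\le T\Big\},\qquad\theta_i=\inf\Big\{z>0:Q(z)-\tau_i(z)+\frac{r^*}z\le T\Big\}.$$

Then $0<\theta_i\le\theta<\infty$, and **$\theta_i$ is independent of the data of arm $i$**. The level $\theta$ acts as the price of an impression, and $\theta_i$ is the price set by the competitors of arm $i$.

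LEMMA 3. *Arm $i$ is finished by time $T$ whenever $G_i>\theta_i$. Moreover, there are random variables $U_i\ge0$, equal to zero for discarded arms, with the following properties.*

*(a) $U_i\le b_iZ_i$. If $n_i\ge M_i$ and $\theta\ge xd_i$, then also $U_i\le b_if_i(\min(\sigma_{i,x},J_i))$.*

*(b) $\theta T\le R+\sum_iU_i+2r^*$.*

*(c) Suppose that no arm is discarded and every schedule used has $\alpha(\Delta)\le a$. If $\mathbf y$ attains $L(T)$, then*

$$L(T)-\mathrm ER\le\sum_iy_ir_i\big(a+n_i^{-1/2}\big)+\sum_i\mathrm EU_i+2r^*.$$

PROOF. Suppose that $G_i>\theta_i$. By Eq. (10), $\tau_i(G_i)=W_i\le r^*/G_i$. The definition of $\theta_i$ then gives $Q(G_i)\le T$, so arm $i$ is finished in time.

The function $Q$ is left-continuous, so $Q(\theta)+r^*/\theta\ge T$. Let $t_0=\min(T,Q(\theta))$. Then $\theta T\le\theta t_0+r^*$, and each of the first $t_0$ pulls is made at an index of at least $\theta$. If arm $i$ receives $t_i$ of these pulls, Eq. (10) gives $\theta t_i\le r_i$.

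Let $F_0$ be the set of arms finished by time $t_0$. Call an arm *paused* if it is not in $F_0$, has $t_i\ge1$, and did not receive pull number $t_0$. Set $U_i=\theta t_i$ for paused arms and $U_i=0$ otherwise. Then

$$\theta T\le\sum_{i\in F_0}\theta W_i+\sum_iU_i+2r^*,\qquad\theta W_i\le r_i\ \text{ for }i\in F_0 .\tag{11}$$

This proves (b).

For (a), we use the following invariant. After each pull, every unfinished arm other than the one just pulled has an index no larger than any index at which a pull has been made. Indeed, those arms have indices no larger than the one just played. If the same arm was pulled at the previous step, their indices have not changed, and the invariant persists. If a different arm was pulled, the index just played was itself no larger than all the earlier ones.

Let arm $i$ be paused with $s-1$ successes. Then $U_i\le t_iI_i(t_i)\le b_if_i(s)$. If $n_i<M_i$, this is at most $b_iM_i\le b_iZ_i$. If $n_i\ge M_i$, the invariant gives, for every $s'<s$,

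$$\frac{f_i(s)}{X_{i,s}}\le\frac{f_i(s)}{t_i+1}\le\frac{f_i(s')}{X_{i,s'}} .$$

So $s$ is a record, $s\le J_i$, and $f_i(s)\le Z_i$. If also $\theta\ge xd_i$, then $b_if_i(s')/X_{i,s'}\ge xd_i$ for all $s'<s$. This means that $s\le\sigma_{i,x}$, and (a) follows.

For (c), feasibility of $\mathbf y$ gives

$$L(T)\le\theta T+\sum_iy_i(r_i-\theta\mu_i)^+ .$$

Substitute Eq. (11), and collect the terms of each arm other than $U_i$. Put $\xi_i=(W_i/\mu_i-1)^+$ and $x_i=\theta_i/d_i$. There are three cases.

- If $i\in F_0$, its terms are $\theta W_i+y_i(r_i-\theta\mu_i)^+$. This is at most $r_i$ when $\theta\mu_i\ge r_i$. Otherwise it equals $(1-y_i)\theta W_i+y_ir_i+y_i\theta(W_i-\mu_i)$, which is at most $r_i+y_ir_i\xi_i$.
- If $i$ is finished after $t_0$ and by $T$, its term is at most $r_i$.
- If $i$ is unfinished at $T$, its term is at most $y_ir_i(1-x_i)^+$. Here $G_i\le\theta_i$, so by Eq. (10) either $\rho_i\le x_i$ or $\mu_i/W_i\le x_i$. In the latter case $(1-x_i)^+\le\xi_i$.

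Together these give

$$L(T)\le R+\sum_iU_i+2r^*+\sum_iy_ir_i\big(\xi_i+(1-x_i)^+1_{[\rho_i\le x_i]}\big).$$

We have $\mathrm E\xi_i\le n_i^{-1/2}$. Since $x_i$ is independent of the data of arm $i$, Lemma 2(a) gives $\mathrm E[(1-x_i)^+1_{[\rho_i\le x_i]}]\le a$. □

### 4.4 Worst Case Guarantees

Given their parameters, none of the policies below uses $T$. In each proof we therefore fix $T$, compare with $L=L(T)$, and average over $T$ at the end.

THEOREM 4. *There is an absolute constant $C$ with the following property. Let $0<\Delta\le1/2$, and give every arm the schedule $(\Delta,1,1)$. For all rewards, goals, rates and horizon distributions,*

$$\mathrm ER\ge(1-2\Delta)\,\mathrm{OPT}-\frac{CB}{\Delta^2}-2r^*.$$

*In particular, given any bound $V\ge\mathrm{OPT}$, a blind policy has regret $O(B^{1/3}V^{2/3})+2r^*$.*

PROOF. Apply Lemma 3(c). We have $\alpha(\Delta)\le\Delta$ and $r_in_i^{-1/2}\le\Delta r_i+b_i/\Delta$. Since $g\ge\Delta/3$, Lemmas 2(b) and 3(a) give $\mathrm EU_i\le9C_1b_i/\Delta^2$. This proves the inequality. For the last statement, take $\Delta=\frac12(B/V)^{1/3}$ if $V\ge B$. If $V<B$, every policy has regret at most $V\le B^{1/3}V^{2/3}$. □

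The constant $C$ is large because $Z_i$ allows for the worst possible position of $\theta$. Lemma 2(c) gives the right constant, but only for arms whose value $d_i$ is not noticeably above $\theta$. We must ensure that few arms are of the other kind. To do so, we give a small random share of the arms a much more lenient schedule, and call them *scouts*. If too many arms were above the price, the scouts among them would earn more than $L$, which is impossible.

THEOREM 5. *For each $\eta\in(0,1)$ there is a constant $K_\eta$ with the following property. For all $\Delta>0$ and $\bar p\in(0,1]$, there is a blind randomized index policy such that, for all rewards, goals, horizon distributions and rates $p_i\le\bar p$,*

$$\mathrm{OPT}-\mathrm ER\le\Big(\alpha(\Delta)+\frac1{\sqrt{n_*}}+\frac{K_\eta}{g^2n_*}\Big)\mathrm{OPT}+\Big(\frac1{\Delta^2}+\frac{2\bar p}g+\frac\eta{g^2}\Big)B+2r^*,$$

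*where $g=\kappa(\Delta)/\Delta$.*

PROOF. Let $\zeta=\eta g/16$ and $x=1-\zeta$. Choose $A=A(\eta)$ with $\omega(A)\le\eta/4$. Ordinary arms use the schedule $(\Delta,A,\bar p)$, and scouts use $(\zeta/2,1,1)$. By Lemma 2(b), there is a constant $D=D(\eta)\ge1$ such that $M\le\mathrm EZ\le D/g^2$ for both schedules. Make each arm a scout independently with probability $\gamma=\eta/(4D)$, and let $K_\eta=2D/\gamma$.

The claim is trivial if the coefficient of $\mathrm{OPT}$ on the right exceeds $1$, so assume that it does not. Then $n_*\ge D/g^2$, and $n_i\ge M_i$ for every arm. Also $\alpha(\zeta/2)\le\zeta/2\le g\le\alpha(\Delta)$, so Lemma 3(c) applies with $a=\alpha(\Delta)$. It remains to bound $\sum_i\mathrm EU_i$.

The event $\Gamma_i=\{\theta_i<xd_i\}$ is independent of the data of arm $i$. By Lemma 2(a), a scout has $\rho_i>x$ with probability at least $1/2$. If this happens and $\Gamma_i$ holds, then $G_i\ge d_i\rho_i>\theta_i$, and the arm is finished. Hence

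$$\frac\gamma2\sum_ir_iP(\Gamma_i)\le\mathrm ER\le L.\tag{12}$$

Outside $\Gamma_i$ we have $\theta\ge\theta_i\ge xd_i$. Lemma 3(a) therefore gives

$$\frac{U_i}{b_i}\le f_i(\min(\sigma_{i,x},J_i))1_{[i\text{ ordinary}]}+Z_i1_{[i\text{ scout}]}+Z_i1_{\Gamma_i}.$$

Since $x-c=g(1-\eta/16)$ and $1/\Delta^2\le1/(4g^2)$, Lemma 2(c) bounds the mean of the first term by

$$\Big(1+\frac\eta8\Big)\Big(\frac{\bar p}g+\frac1{\Delta^2}\Big)+\frac\eta{4g^2}\le\frac1{\Delta^2}+\frac{2\bar p}g+\frac\eta{2g^2}.$$

The second term has mean at most $\gamma D/g^2=\eta/(4g^2)$. By independence, the third has mean at most $DP(\Gamma_i)/g^2$. Using $b_i\le r_i/n_*$ and Eq. (12), we obtain

$$\sum_i\mathrm EU_i\le\Big(\frac1{\Delta^2}+\frac{2\bar p}g+\frac\eta{g^2}\Big)B+\frac{K_\eta L}{g^2n_*}.$$

Lemma 3(c) and $\mathrm{OPT}\le\mathrm EL(T)$ complete the proof. □

PROOF OF THE UPPER BOUND IN THEOREM 1. Apply Theorem 5 with $\Delta$ given by Eq. (4), and use $\mathrm{OPT}\le V$. We have $g\asymp\Delta$. By Eq. (5), for fixed $\eta$ both $n_*^{-1/2}$ and $K_\eta/(g^2n_*)$ are $o(\Delta)$. Also $\bar p/g=o(\Delta^{-2})$ and $r^*=o(\Phi)$. The regret is thus at most $(1+O(\eta)+o(1))\Phi$, uniformly over admissible rates. Now let $\eta$ tend to zero sufficiently slowly. □

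The next policy has no tuning parameter and no additive loss. Let $H=\sum_i1/n_i$.

THEOREM 6. *There is a blind policy, depending only on $\mathbf r$ and $\mathbf n$, and an absolute constant $C'$ such that*

$$\mathrm{OPT}\le C'\sqrt{1+H}\ \mathrm ER$$

*whenever $\min_iP(W_i\le T)\ge1/2$.*

PROOF. Choose between two options with a fair coin. The first pulls only an arm of largest reward, and earns at least $r^*/2$ in expectation. The second keeps each arm independently with probability $\gamma=(1+H)^{-1/2}$ and discards the others. It then runs the index policy with the schedule $(1,1,1)$. Let $R'$ be its reward, and let $D$ be the absolute bound on $\mathrm EZ$ from Lemma 2(b).

Since $\alpha(1)=1/e$, Eq. (10), Lemma 2(a) and Markov's inequality show that a kept arm has

$$P(G_i\le d_i/4)\le\frac4{3e}+\frac14<\frac34 .$$

By Lemma 3 and independence, arm $i$ is finished with probability at least

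$$\frac\gamma4P\Big(\theta_i\le\frac{d_i}4\Big)\ge\frac\gamma4\Big(1-\frac{4\,\mathrm E\theta}{d_i}\Big).$$

Multiply by $y_ir_i$, where $\mathbf y$ attains $L$, and sum over $i$. With Lemma 3(a) and (b), this gives

$$\mathrm ER'\ge\frac{\gamma L}4-\gamma T\,\mathrm E\theta\ge\frac{\gamma L}4-\gamma\big(\mathrm ER'+\gamma DB+2r^*\big).$$

Now $\gamma^2B\le\gamma^2Hr^*\le r^*$. After averaging over $T$, we have $\gamma\,\mathrm{OPT}/4\le2\,\mathrm ER'+(D+2)r^*$. The mixture earns at least $\mathrm ER'/2+r^*/4$, so $C'=16(D+2)$ suffices. □

## 5. MATCHING LOWER BOUNDS

Both lower bounds hide a few *good* arms among many *plain* ones. The types are drawn independently, and an arm is good with probability inversely proportional to its goal. This choice makes every arm equally attractive to test.

### 5.1 The Minimax Regret

PROOF OF THE LOWER BOUND IN THEOREM 1. Take $\Delta$ from Eq. (4), and let $\lambda=V/((1+\Delta)T)$. Make arm $i$ good with probability $q_i=V/(Bn_i)$. A plain arm has $d_i=\lambda$, and a good arm has $d_i=(1+\Delta)\lambda=V/T$. These rates are admissible, $\max_iq_i\to0$, and $q_ir_i=Vb_i/B$. It suffices to bound the regret averaged over this prior. All error terms below are uniform over blind policies.

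*The informed reward.* Consider the policy that runs the good arms to completion one at a time, and then does the same with the plain arms. At most one started arm is unfinished, so its reward is at least $\sum_ib_iS_i-r^*$. Let $\Lambda$ be the sum of $W_i$ over good arms, and $\Lambda'$ the sum over all arms. Wald's identity gives

$$\mathrm E\,\mathrm{OPT}\ge\lambda\,\mathrm E\min(T,\Lambda')+\Delta\lambda\,\mathrm E\min(T,\Lambda)-r^*.$$

The variable $V\Lambda/T$ has mean $V$ and variance at most $2\sum_iq_ir_i^2\le2Vr^*$. Hence $\mathrm E\min(T,\Lambda)\ge T(1-\sqrt{2r^*/V})$.

Given the types, $V\Lambda'/T$ has mean at least $\sum_ir_i\ge n_*B$, which eventually exceeds $2V$. Its conditional variance is at most $(1+\Delta)^2r^*B$. By Chebyshev's inequality, $P(\Lambda'<T)=O(r^*/V)$. With Eq. (5), these estimates yield

$$\mathrm E\,\mathrm{OPT}\ge V-O(r^*)-\Delta V\sqrt{2r^*/V}=V-o(\Phi).\tag{13}$$

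*The blind reward.* Fix a blind policy. Let $P_i^0$ and $P_i^1$ be the laws of the experiment given that arm $i$ is plain and good, respectively. Since $V/(n_*B)\to0$, we can choose integers $m$ with

$$m\Delta^2\to\infty,\qquad m\Delta^2\,\frac V{n_*B}\to0.\tag{14}$$

By Eq. (5), $m=o(n_*\Delta)$, so eventually $m\le n_*$. Define the averages

$$w=\sum_i\frac{b_i}B\,\mathrm E_i^0\min(S_i,m),\qquad a_j=\sum_i\frac{b_i}B\,P_i^j(S_i<m)\quad(j=0,1).$$

Since at most $T$ pulls are made,

$$R\le\lambda T+\sum_i\big(r_i1_{[S_i=n_i]}-\lambda N_i\big).$$

Under $P_i^1$, Wald's identity gives $(1+\Delta)\lambda\,\mathrm E_i^1N_i=b_i\mathrm E_i^1S_i\ge r_iP_i^1(S_i=n_i)$. So the $i$th summand has mean at most

$$\frac\Delta{1+\Delta}\,r_i\,P_i^1(S_i\ge m).$$

Under $P_i^0$ we have $\lambda\mathrm E_i^0N_i=b_i\mathrm E_i^0S_i$. So the $i$th summand has mean

$$-b_i\mathrm E_i^0\big[S_i1_{[S_i<n_i]}\big]\le-b_i\mathrm E_i^0\min(S_i,m)+mb_iP_i^0(S_i=n_i).$$

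The last term is negligible in total, because Eq. (14) gives

$$m\sum_i(1-q_i)b_iP_i^0(S_i=n_i)\le\frac{m\,\mathrm ER}{n_*}\le\frac{mV}{n_*}=o(\Phi).$$

Averaging over the types and using Eq. (13), we obtain

$$\mathrm E\,\mathrm{OPT}-\mathrm ER\ge\frac\Delta{1+\Delta}Va_1+(1-o(1))Bw-o(\Phi).\tag{15}$$

*The information constraint.* The first term of Eq. (15) is the cost of missing good arms, and the second is the cost of testing plain ones. We show that they cannot both be small. Let $\mathrm{kl}$ be the relative entropy between Bernoulli laws. For $p'=(1+\Delta)p\le\bar p$,

$$\mathrm{kl}(p,p')=\int_p^{p'}\frac{y-p}{y(1-y)}\,dy\le\frac{p\kappa}{1-\bar p}.$$

Stop the experiment at time $T$ or at the $m$th success of arm $i$, whichever comes first. Include the other arms' types and the policy's random bits in the stopped history. These have the same law under $P_i^0$ and $P_i^1$. By the chain rule and Wald's identity, the relative entropy of the stopped history under $P_i^0$ with respect to $P_i^1$ is at most $\kappa\,\mathrm E_i^0\min(S_i,m)/(1-\bar p)$.

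The stopped history determines whether $S_i<m$. The data processing inequality and joint convexity of $\mathrm{kl}$ now give

$$\frac{\kappa w}{1-\bar p}\ge\mathrm{kl}(a_0,a_1)\ge a_0\ln\frac1{a_1}-\mathrm{Ent}(a_0),\tag{16}$$

where $\mathrm{Ent}$ is the binary entropy.

If $Bw\ge2\Phi$, Eq. (15) already proves the claim. Otherwise $w=O(\Delta^{-2})$. Then $\kappa w=O(1)$, and $1-a_0\le w/m\to0$ by Markov's inequality. Eq. (16) therefore gives $a_1\ge(1-o(1))e^{-\kappa w}$. Hence the average regret is at least

$$(1-o(1))\Big[\frac\Delta{1+\Delta}Ve^{-\kappa w}+Bw\Big]-o(\Phi).$$

The bracket is convex in $w$. Its derivative at $w=1/\Delta^2$ is $B-\kappa\alpha V$, which vanishes by Eq. (4). Its minimum is therefore $\alpha V+B/\Delta^2=\Phi$. □

### 5.2 The Competitive Ratio

THEOREM 7. *For every vector of goals, there is a fixed horizon $T$ such that the following holds with unit rewards. Every blind policy has $\mathrm ER\le32\,\mathrm{OPT}/\sqrt H$ for some rates satisfying $\min_iP(W_i\le T)\ge1/2$.*

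PROOF. Let $h=\sqrt H$. If $h<8$, take $T=\max_in_i$ and all $p_i=1$, and the claim is trivial. Otherwise let $T=\lceil2h\max_in_i\rceil$. Make arm $i$ good with probability $q_i=1/(hn_i)$. Its rate is $2hn_i/T$ if it is good and $2n_i/T$ if it is plain. In both cases $\mu_i\le T/2$, so $P(W_i\le T)\ge1/2$.

The number of good arms has mean $h$ and variance at most $h$. It is therefore at least $h/2$ with probability at least $1/2$. Any $\lceil h/2\rceil$ good arms need at most $T/2$ pulls in expectation, so they can all be finished with probability at least $1/2$. Thus $\mathrm E\,\mathrm{OPT}\ge h/8$.

Now take a blind policy. Every plain arm has $d_i=2/T$, so plain arms earn at most $2$ in expectation. A good arm pays only if it has had a first success. When the policy pulls an arm with no successes so far, the posterior probability that the arm is good is at most $q_i$. Each pull is therefore the first success of a good arm with probability at most $q_i\cdot2hn_i/T=2/T$. So good arms also earn at most $2$ in expectation.

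Averaged over the prior, $\mathrm ER\le4\le(32/h)\,\mathrm E\,\mathrm{OPT}$. Some rate vector in its support satisfies the claim. □

## 6. COMPUTATIONAL COMPLEXITY AND NUMERICAL VALUES

The index in Eq. (7) changes only for the arm just pulled. With the indices in a heap, each policy of Section 4 uses $O(k)$ memory and $O(k+T\log k)$ operations, counting an evaluation of the schedule as one operation.

The table evaluates the limit in Theorem 1, using $V/B=1/(\alpha\kappa)$ and $\Phi/V=\alpha(1+\kappa/\Delta^2)$. These are values of the formula, not simulation results.

| $\Delta$ | $V/B$ | Share of $V$ lost, $\Phi/V$ |
|---|---|---|
| 4 | 0.61 | 79% |
| 1 | 8.9 | 48% |
| 0.25 | 286 | 19% |
| 0.1 | 3,750 | 8.4% |
| 0.058 | 18,200 | 5.0% |

When all ads have the same price per conversion, $V/B$ is the largest expected number of conversions that the traffic can supply, divided by the number of ads. In the regime of Theorem 1, holding the worst case loss to 5% of $V$ requires about 18,000 such conversions for each ad on offer.

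## 7. CONCLUSIONS AND FUTURE WORK

We have determined the asymptotic minimax cost of learning conversion rates for chunked reward ads in large oversubscribed markets with small rates. The policy that attains it runs a sequential test on each campaign and gradually commits to those that survive. Under the attainability assumption of [8], we have also found the optimal competitive ratio, up to an absolute constant, for every vector of goals.

Several questions remain. The exact constant is open when the traffic can fill a fixed share of the contracts. The policy of Theorem 1 is tuned with the known bound $V$, and it would be useful to attain $\Phi(\mathrm{OPT},B)$ without such a bound. Finally, the constants in our non-asymptotic bounds are large, and we have not studied how quickly the limit is approached at realistic market sizes.
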